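# How Low Can the Age of Changed Information Go? Sharp Bounds for Finite Markov Sources over Erasure Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Age of Changed Information (AoCI) drops only when the destination receives content that differs from what it holds. Reporting every change at once therefore appears to minimize it, and this sample-at-change policy has been used as the benchmark for the smallest AoCI. In this paper, we show that withholding changes can lower the AoCI, and we determine by how much. For every finite irreducible Markov source and every memoryless erasure channel, no causal policy brings the average AoCI below $1-1/e$ times that of sample-at-change, and no clairvoyant policy brings it below $1/2$ times that value. Both constants are sharp at every success probability. We then add an arbitrary update cost. If the sensor observes the source, one AoCI threshold that does not depend on the source statistics attains $e/(e-1)$ times the causal optimum, up to a rounding term of less than one slot. This factor cannot be improved by tuning the threshold to the source. Lastly, we study two special cases. When the return probabilities are the same for all states, the sharp causal constant rises from $1-1/e$ to $0.9012\ldots$, up to an additive half slot. When the stationary distribution is uniform, open-loop random sampling is within a factor of three of the causal optimum.

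**Index Terms.** Internet of things, information freshness, Markov sources, optimal stopping, threshold policies.

## I. Introduction

Many Internet of Things applications act on the last status report that they have received. The Age of Information (AoI) [1] measures how old that report is, but it rewards a repeated report as much as a new one. The Age of Changed Information (AoCI) of Wang, Lin, Xu, Sun and Chen [2], [3] is reset only by an update whose content differs from the previous one. Since the destination can compute it without seeing the source, it suits systems in which the destination decides when to sample.

The analysis in [2] gives a sufficient condition for updating, and a closed-form optimal threshold for a source with equiprobable transitions. The resulting policies are compared with a genie-aided *sample-at-change* policy, which is described there as attaining the minimum AoCI. However, the AoCI runs from the delivery of a change, not from its occurrence. A sensor that holds back a change can deliver it in the middle of a quiet period and so split that period in two. This raises the question of how far the AoCI can be lowered by keeping the destination uninformed. Three lines of earlier work are relevant.

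- Waiting can reduce an average age. Osuna and Newell [4] showed this for vehicle dispatching, and Sun *et al.* [5] characterized optimal waiting for status updates with random delays. In those models a postponed action remains available. A postponed change can vanish when the source returns to its old state.

- Wu, Yang and Wu [6] studied a unit battery charged by unit-rate Poisson arrivals, where optimal waiting lowers the average AoI from $1$ to $0.9012$. An unreported change resembles a stored unit of energy, and their constant reappears in Section IV. Their model has a single arrival rate, no erasures and no loss of stored energy.

- Markov sources have been studied under other content-aware metrics, including version-based ages [7] and the age of incorrect information [8], [9]. In particular, [8] treats both state-dependent thresholds and a single threshold. These metrics compare the destination with the true source, so they do not reward concealment in the way that the AoCI can.

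In summary, we know of no earlier bound on the gain from withholding updates under the AoCI, and of no approximation guarantee for the AoCI with general Markov sources. Our contributions, all for finite irreducible sources and memoryless erasures, are as follows.

- We derive the average AoCI of sample-at-change. We prove that causal policies save at most a fraction $1/e$ of it, and clairvoyant policies at most one half. Symmetric three-state sources approach both limits at every success probability.

- We extend the causal bound to the objective of [2], which includes an update cost. A source-observing sensor with one source-independent threshold is optimal to within a factor $e/(e-1)$ plus less than one slot. No choice of a single threshold guarantees a smaller factor.

- We study two classes of sources suggested by [2]. For state-independent return probabilities, the sharp constant is $0.9012\ldots$, up to half a slot. For a uniform stationary distribution, a policy that uses neither observations nor feedback is within a factor of three of the causal optimum.

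Section II describes the model. Section III presents the general bounds and the threshold policy, and Section IV treats the two special cases. Section V gives a numerical example, and Section VI concludes. The proofs are in the Appendix.

## II. System Overview

### A. System Model

Time is slotted. The source $\{X_t\}$ is an irreducible Markov chain on $M\ge2$ states, with transition matrix $P$ and stationary distribution $(\varphi_y)$. It may be periodic or nonreversible.

The channel variables $h_t\in\{0,1\}$ are i.i.d. and independent of the source, with $\Pr(h_t=1)=p\in(0,1]$. We call slot $t$ *good* if $h_t=1$, and write
$$q=1-p,\qquad g=q/p,\qquad k=\frac{e}{e-1}=1.5819\ldots$$

The action $a_t=1$ sends $X_t$ at a cost $c\ge0$, which is the weighted update cost $\omega C_u$ of [2]. The update is delivered if the slot is good, and acknowledgements are immediate and reliable.

### B. Freshness Metric

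Let $Y_t$ be the content of the last update delivered before slot $t$. Slot $t$ is a *reset* if $a_th_t=1$ and $X_t\ne Y_t$. The AoCI evolves as
$$\Delta_{t+1}=\begin{cases}1,&\text{if slot } t \text{ is a reset},\\ \Delta_t+1,&\text{otherwise}.\end{cases}$$
This is the metric of [2] without its upper limit. By convention, slot $0$ is good and is a reset.

### C. Problem Formulation

The total average cost of a policy $\pi$ is
$$J(\pi)=\limsup_{n\to\infty}\frac1n\sum_{t=0}^{n-1}\mathbb E[\Delta_{t+1}+ca_t].$$
Its average AoCI $A(\pi)$ is the same expression with $c=0$. We distinguish three classes of policies, all of which may randomize.

- A *destination-driven* policy uses only past actions and delivered updates.
- A *causal* policy may use $X_0,\dots,X_t$ and $h_0,\dots,h_{t-1}$ free of charge. This class includes the genie-aided benchmark of [2].
- A *clairvoyant* policy may use the entire source and channel trajectories.

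Let $J^*$ be the infimum of $J(\pi)$ over causal policies. For an integer $N\ge0$, the *threshold policy* $\pi_N$ transmits exactly when $X_t\ne Y_t$ and $\Delta_t>N$. Thus $\pi_0$ is sample-at-change. It has the same resets as the zero-wait policy, which transmits in every slot. We write $A_0=A(\pi_0)$.

## III. Fundamental Limits and Policy Design

### A. Decomposition into Runs

The resets of $\pi_0$ divide time into *runs*. A run starts at one such reset and ends just before the next. All good slots of a run see the same source state, which we call the *type* of the run. Runs depend only on the source and the channel, so they provide a common partition for all policies.

For a source started at $X_0=y$, define
$$T_y=\min\{t\ge1:h_t=1,\ X_t\ne y\},\qquad m_y=\mathbb E T_y,\qquad \mu_y=\frac{\mathbb E[T_y(T_y+1)]}{2m_y}.$$
The *history* at slot $t$ consists of the source and channel up to and including $t$, together with the policy's private randomness. We repeatedly use the following *regeneration property*: given the history at a good slot in state $y$, the remaining length of the run is distributed as $T_y$.

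For a given policy and run, let $\tau$ be the offset of the policy's first reset from the start of the run. We set $\tau=0$ if the run contains no reset.

**Lemma 1.** *(a) Every policy resets at most once in a run. The sum of $\Delta_{t+1}$ over a run of length $T$ is at least*
$$\frac{T(T+1)}2-\tau(T-\tau).\tag{1}$$

*(b) Assign to each run a random amount bounded in absolute value by a constant times its squared length. Suppose that for type $y$, its mean given the history at the start of the run is at least $m_ye_y$. Then the long-run expected amount per slot is at least $\sum_y\varphi_ye_y$. The same holds with equalities. In particular,*
$$A_0=\sum_y\varphi_y\mu_y.$$

*Proof:* See Appendix A. ∎

We next compute $m_y$ and $\mu_y$, dropping the subscript when $y$ is fixed. Let $R$ be the first return time to $y$, and let $w_j=\Pr(R>j)$. Define $\kappa$, a random variable $Z$, and its mean $\zeta$ by
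$$\kappa=\sum_{j\ge1}pq^{j-1}w_j,\qquad \Pr(Z=j)=\frac{pq^{j-1}w_j}{\kappa},\qquad \zeta=\mathbb EZ.$$
Thus $\kappa=\Pr(T<R)$, and $Z$ has the law of $T$ given $T<R$.

**Lemma 2.** *For every state,*
$$m=g+\frac1\kappa,\qquad \mu=m+1-\zeta\Big(1-\frac gm\Big).\tag{2}$$
*Moreover,*
$$\zeta\le\frac1p,\qquad \mathbb EZ^2\ge\frac{4\zeta^2-\zeta}3,\qquad \mu\le m+\frac12,\qquad \Pr(T\le t)\le\kappa t\quad(t\ge0).\tag{3}$$

*Proof:* See Appendix B. ∎

### B. The Gain from Withholding Updates

By (1), a policy saves at most $\tau(T-\tau)$ in a run. With a perfect channel, $T$ is geometric and this saving is easy to bound. With erasures, the source can leave and return unnoticed, so the law of $T$ depends on the entire return-time distribution. The next lemma shows that one constant covers all cases.

**Lemma 3.** *Under any causal policy, given the history at the start of a run of type $y$,*
$$\mathbb E[\tau(T-\tau)]=m_y\,\mathbb E\tau\le\frac{m_y\mu_y}{e}.$$

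*Proof:* See Appendix C. ∎

**Theorem 1.** *For every finite irreducible source and every $p\in(0,1]$,*
$$A(\pi)\ge\Big(1-\frac1e\Big)A_0\quad\text{for causal }\pi,\qquad A(\pi)\ge\frac12A_0\quad\text{for clairvoyant }\pi.$$
*For each fixed $p$ and $M\ge3$, neither constant can be increased, even if $P$ is required to be symmetric.*

*Proof:* See Appendix D. ∎

The extremal sources alternate between one slow state and a set of rapidly changing states. The rapid changes supply a reset just before each slow period. The sensor then withholds the entry into the slow state until that period is well under way.

### C. Threshold Policy with Update Costs

We now allow any $c\ge0$. Define
$$s=\sqrt{\frac{c}{2p}},\qquad \psi(t)=\int_0^t(2s-t')^+\,dt',$$
$$x_y=\max\Big\{\max_{0\le\theta\le1}\big[2k\theta s-\theta^2(\mu_y-\tfrac12)\big],\ \ \frac{k\,\mathbb E\psi(T_y)}{m_y}\Big\}.\tag{4}$$

**Lemma 4.** *The causal optimum satisfies $kJ^*\ge\sum_y\varphi_y(\mu_y+x_y)$.*

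*Proof:* See Appendix E. ∎

**Theorem 2.** *Let $N=\max\{0,\lceil s-1/p\rceil\}$. Let $r=N+1/p-s\in[0,1)$ if $N\ge1$, and let $r=0$ otherwise. For every finite irreducible source,*
$$J(\pi_N)\le\frac{e}{e-1}\,J^*+r.$$
*Conversely, for every $p$, $c$ and $k'<e/(e-1)$, there are symmetric sources with arbitrarily large $J^*$ for which $J(\pi_{N'})\ge k'J^*$ for all $N'\ge0$.*

*Proof:* See Appendix F. ∎

The threshold depends only on $c$ and $p$. The term $r$ is the error from rounding it to an integer.

## IV. Special Case Study

### A. Case 1

We first suppose that the return probability $P^j(y,y)$ does not depend on $y$, for every $j$. The source is then described by a single return-probability function, as in the decision process of [2]. Both examples studied there belong to this class.

**Theorem 3.** *Let $\lambda=0.9012\ldots$ be the positive root of $\lambda^2=2e^{-\lambda}$. For every finite irreducible source with state-independent return probabilities, every $p\in(0,1]$ and every causal policy,*
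$$A(\pi)\ge\lambda A_0-\frac12.$$
*For each $p$, there is a sequence of such sources and of destination-driven policies with $A_0\to\infty$ and $A(\pi)/A_0\to\lambda$.*

*Proof:* See Appendix G. ∎

The number $\lambda$ is the unit-battery constant of [6]. The theorem shows that neither erasures nor returns of the source lower it. Hence the larger gain in Theorem 1 requires states that behave differently from one another.

### B. Case 2

We next suppose only that the stationary distribution is uniform, which is the standing assumption of [2]. Let $\pi_{\rm B}$ transmit independently in each slot with probability $\min\{1,1/(ps)\}$, read as $1$ when $c=0$.

**Theorem 4.** *For every finite irreducible source with uniform stationary distribution, every $p\in(0,1]$ and every $c\ge0$,*
$$J(\pi_{\rm B})\le3J^*.$$
*Without uniformity, the ratio of the best destination-driven cost to $J^*$ is unbounded over sources and update costs, even for $M=2$ and $p=1$.*

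*Proof:* See Appendix H. ∎

Under the assumption of [2], free continuous observation of the source is therefore worth at most a factor of three.

## V. Numerical Results

Withholding already helps in the smallest model. Consider a two-state source that flips with probability $\varepsilon$, with $p=1$. Let the destination request a sample whenever $\Delta_t\ge n$.

The first sample after a reset repeats the old content with probability $b=\frac12\big(1+(1-2\varepsilon)^n\big)$. In that event, a further geometric time with mean $1/\varepsilon$ passes before the next reset. The renewal-reward theorem gives
$$A=\frac{n(n+1)/2+(b/\varepsilon)(n+1/\varepsilon)}{n+b/\varepsilon}.$$
The choice $n=1$ gives $A_0=1/\varepsilon$. For $n=2$, the difference $A-A_0$ has the sign of $4\varepsilon-1$. Thus skipping one slot beats the genie-aided benchmark whenever $\varepsilon<1/4$. For $\varepsilon=0.1$, the formula gives the following values.

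| $n$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $A$ | 10 | 9.941 | 9.875 | 9.836 | 9.845 | 9.908 | 10.026 |

## VI. Conclusion

We have determined how much of the AoCI can be removed by withholding updates from a finite Markov source over a memoryless erasure channel. The sharp fractions are $1/e$ for causal policies and $1/2$ for clairvoyant policies. An AoCI-optimal sensor may therefore conceal changes even when updates are free, which matters if the metric stands in for detection delay. With update costs, the worst-case loss from using a single threshold is the factor $e/(e-1)$, apart from rounding.

We have not determined the best constant in Theorem 1 for destination-driven policies on general sources. By Theorems 1 and 3, it lies between $1-1/e$ and $\lambda$. We also do not claim that the factor three in Theorem 4 is tight.

## Appendix

Throughout, $G$ is geometric on $\{1,2,\dots\}$ with mean $1/p$. It represents the wait until the next good slot.

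### A. Proof of Lemma 1

(a) Every update delivered in a run of type $y$ carries $y$, so only the first can be a reset. The AoCI sum is at least
$$\frac{\tau(\tau+1)}2+\frac{(T-\tau)(T-\tau+1)}2,$$
which equals (1).

(b) By finiteness and irreducibility, run lengths have uniformly geometric tails. The longest of the first $n$ runs therefore has second moment $O(\log^2n)$, and the run that crosses the horizon $n$ contributes $o(n)$ in expectation.

A slot lies in a type-$y$ run exactly when the latest good slot up to it had state $y$. The channel is independent of the source, and $\Pr(X_t=y)\to\varphi_y$ in the Cesàro sense. Hence the expected number of such slots before $n$ is $n\varphi_y+o(n)$.

Let $K_y(n)$ count the type-$y$ runs that start before $n$. Conditioning at the start of each run gives $m_y\mathbb EK_y(n)=n\varphi_y+o(n)$. The same conditioning, applied to the assigned amounts, proves the claim. The amount $T(T+1)/2$ gives the formula for $A_0$.

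### B. Proof of Lemma 2

Let $H=\min\{R,T\}$. For $j\ge1$,
$$\Pr(H>j)=q^jw_j=g\kappa\Pr(Z=j).\tag{5}$$
Therefore
$$\mathbb EH=1+g\kappa,\qquad \tfrac12\mathbb E[H(H+1)]=1+g\kappa(1+\zeta).$$
We have $T=H+\mathbf 1\{R<T\}T'$, where $T'$ is an independent copy of $T$. Taking means gives $\kappa m=1+g\kappa$. It follows that $\mathbb E[R;R<T]=\mathbb EH-\kappa\zeta=\kappa(m-\zeta)$, and then
$$m\mu=1+g\kappa(1+\zeta)+\kappa(m-\zeta)m+(1-\kappa)m\mu.$$
Solving for $\mu$ proves (2).

Since $w_j$ is nonincreasing, $\Pr(Z=j+1)\le q\Pr(Z=j)$. This gives $\zeta\le1/p$. It also shows that $Z$ has a nonincreasing mass function. By the discrete form of Khinchin's representation, $Z$ is uniform on $\{1,\dots,U\}$ for a random integer $U$ with $\mathbb EU=2\zeta-1$. Jensen's inequality gives
$$\mathbb EZ^2=\frac{\mathbb E[(U+1)(2U+1)]}6\ge\frac{4\zeta^2-\zeta}3,\qquad \Pr(Z=1)=\mathbb E\frac1U\ge\frac1{2\zeta-1}.$$
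By (5), $g\kappa\Pr(Z=1)\le1$, so $1+g\kappa\le2\zeta$. Hence $\zeta(1-g/m)=\zeta/(1+g\kappa)\ge1/2$, which gives $\mu\le m+1/2$.

Finally, each given slot is the last visit to $y$ before $T$ with probability at most $\kappa$. If $T\le t$, that visit is among the slots $0,\dots,\lfloor t\rfloor-1$. This proves the last bound in (3).

### C. Proof of Lemma 3

Start the run at slot $0$. For $j\ge1$, the event $\{\tau=j\}$ is determined by the history at $j$, and it implies that $j$ is a good slot of the run. Regeneration gives $\mathbb E[\tau(T-\tau)]=m\mathbb E\tau$. It remains to prove $\mathbb E\tau\le\mu/e$.

Let $S$ be the last good slot of the run. Put $L=\mathbb ES$ and $\eta=\Pr(S=0)$. Regeneration gives
$$\Pr(S=j)=\eta\Pr(j\text{ is good},\ j<T).$$
Split the run at its good slots, and use $\mathbb EG=1/p$ and $\frac12\mathbb E[G(G+1)]=1/p^2$. We obtain $m=1/(p\eta)$ and $m\mu=(L/p+1/p^2)/\eta$. Consequently,
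$$\mu=L+g+1,\qquad \Pr(S=0)=\frac{g+1}m,\qquad \Pr(S=j)\le\frac1m\quad(j\ge1).\tag{6}$$
On $\{\tau\ge1\}$, the conditional mean of $S-\tau$ is $L$. Hence
$$\mathbb E\tau=\mathbb E[S-L;\ \tau\ge1]\le\mathbb E(S-L)^+=\mathbb E(L-S)^+.\tag{7}$$
We distinguish three cases.

*Case 1: $L\le\mu/e$.* The claim follows from (7).

*Case 2: $L>\mu/e$ and $L+\frac12<3\mu/8$.* These conditions force $\mu>70$ and $L>25$. Thus
$$\sum_{j\ge0}(L-j)^+\le\tfrac12(L+\tfrac12)^2\le\tfrac34L^2.$$
Using (6), (7) and $m\ge\mu-1=g+L$, we get
$$\mathbb E\tau\le\frac{gL+\frac34L^2}{g+L}\le L\Big(1-\frac L{4\mu}\Big)\le\frac38\Big(1-\frac1{4e}\Big)\mu<\frac\mu e.$$

*Case 3: $L>\mu/e$ and $L+\frac12\ge3\mu/8$.* We use an exponential supermartingale, as in Lundberg's inequality. Put $\xi=e^{1/\mu}$. Then
$$\frac1{\xi-1}-g\ge\mu-\frac12-g=L+\frac12.$$
In particular $q\xi<1$, so the expectations below are finite. By (5), $\mathbb E\xi^H=\xi+(\xi-1)g\kappa\,\mathbb E\xi^Z$. Subtracting the contribution $\kappa\,\mathbb E\xi^Z$ of $\{T<R\}$ gives
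$$\mathbb E[\xi^R;R<T]=\xi-\kappa\big(1-g(\xi-1)\big)\mathbb E\xi^Z.\tag{8}$$
Since $1/\kappa=m-g$, the quantity in (8) is at most one provided that
$$(L+\tfrac12)\,\mathbb E\xi^Z\ge m-g.\tag{9}$$

To prove (9), let $\gamma=g/m$. By (2) and (6),
$$m-g=L+\zeta(1-\gamma),\qquad m-\mu\le\zeta(1-\gamma).$$
Using $e^t\ge1+t+t^2/2$ for $t\ge0$, and then (3), we obtain
$$\begin{aligned}
(L+\tfrac12)\mathbb E\xi^Z-(m-g)
&\ge\frac12-\frac{\zeta}{2\mu}-\frac{\zeta\gamma(m-\mu)}{\mu}+\frac{(L+\frac12)\mathbb EZ^2}{2\mu^2}\\
&\ge\frac12-\frac\zeta{2\mu}-\frac{\zeta^2}{4\mu}+\frac{4\zeta^2-\zeta}{16\mu}\\
&=\frac12-\frac{9\zeta}{16\mu}.
\end{aligned}$$
This is positive because $\zeta\le1/p=\mu-L<(1-1/e)\mu$. Hence (9) holds.

Let $0=t_0<t_1<\cdots$ be the visits of the source to $y$. Since (8) is at most one, $\xi^{t_i}\mathbf 1\{t_i<T\}$ is a nonnegative supermartingale. A reset in the run occurs at one of these visits, so optional stopping gives $\mathbb E[\xi^\tau;\tau\ge1]\le1$. The inequality $t\le(\mu/e)e^{t/\mu}$ now yields $\mathbb E\tau\le\mu/e$.

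### D. Proof of Theorem 1

The causal bound follows from Lemmas 1 and 3. The clairvoyant bound follows from Lemma 1 and $\tau(T-\tau)\le T^2/4$.

For sharpness, fix $p$ and $M\ge3$. Constants in $O(\cdot)$ may depend on them. For $0<\varepsilon\le1/2$ and $\varepsilon'=\varepsilon/(M-1)$, let
$$P(1,1)=1-\varepsilon,\quad P(1,y)=P(y,1)=\varepsilon',\quad P(y,y')=\frac{1-\varepsilon'}{M-1}\quad(y,y'\ge2).\tag{10}$$
A run of type $y\ge2$ ends in each slot with probability at least $p/2$, so $\mu_y=O(1)$. For state $1$, we have $w_j=\varepsilon(1-\varepsilon')^{j-1}$, and Lemma 2 gives $\mu_1=1/\varepsilon+O(1)$. Thus
$$A_0=\frac1{M\varepsilon}+O(1).$$

Consider the causal policy that transmits in every slot except the first $K=\lfloor1/\varepsilon\rfloor$ slots of each sojourn in state $1$. Let $W_t$ be the time from $t$ to the first reset after $t$. Between two resets, $W_t$ takes the values of $\Delta_{t+1}$ in reverse order. Therefore $\sum_{t<n}\Delta_{t+1}\le\sum_{t<n}W_t$.

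If $X_t\ne1$, the next slot is a reset with conditional probability at least $p/4$. The mean time until the next slot outside state $1$ is $1+\varepsilon'/\varepsilon\le2$. By Wald's identity, the conditional mean of $W_t$ is at most $8/p$.

Now consider a sojourn in state $1$. Its length $D$ is geometric with mean $1/\varepsilon$. Given $D$, the mean of $W_t$ at offset $j$ is at most $D-j+O(1)$. If the destination does not hold $1$ when the sojourn starts, this improves to $K-j+O(1)$ for $j<K<D$.

The destination holds $1$ at that time only if the preceding stay outside state $1$ had no good slot. This event has probability $O(\varepsilon)$ and is independent of $D$. The expected sum of $W_t$ over the sojourn is therefore at most
$$\tfrac12\mathbb ED^2-\mathbb E[K(D-K)^+]+O(1/\varepsilon).\tag{11}$$
Since $\mathbb E(D-K)^+=(1-\varepsilon)^K/\varepsilon$, this equals $(1-1/e)\varepsilon^{-2}+O(1/\varepsilon)$. Sojourns start at rate $\varepsilon/M$, so
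$$A(\pi)\le\frac{1-1/e}{M\varepsilon}+O(1).\tag{12}$$

A clairvoyant policy can instead take $K=\lfloor D/2\rfloor$. The same argument applies, and (11) becomes $\frac12\varepsilon^{-2}+O(1/\varepsilon)$. Letting $\varepsilon\to0$ proves that both constants are sharp.

### E. Proof of Lemma 4

For a causal policy and $t\ge1$, the action $a_t$ is independent of $h_t$. Hence $c\,\mathbb Ea_t=2s^2\,\mathbb E[a_th_t]$, and we obtain a lower bound by charging $2s^2$ for each reset only.

Since $\psi\le2s^2$, an interval of length $I$ from one reset to the next, or to the horizon, costs at least
$$f(I)=\frac{I(I+1)}2+\psi(I).$$
The function $f$ is convex with $f(0)=0$, so it is superadditive. Cutting the intervals at all run boundaries leaves at least $f(\tau)+f(T-\tau)$ for each run.

Put $Q=\frac12\mathbb E[\tau^2+(T-\tau)^2]$. By Lemma 3, $Q\ge m(\mu/k-1/2)$. For $\theta\in[0,1]$, we have $\psi(t)\ge\psi(\theta t)\ge2s\theta t-\theta^2t^2/2$. Therefore
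$$\begin{aligned}
\frac km\,\mathbb E[f(\tau)+f(T-\tau)]&\ge\frac k2+2k\theta s+(1-\theta^2)\Big(\mu-\frac k2\Big)\\
&\ge\mu+2k\theta s-\theta^2\Big(\mu-\frac12\Big).
\end{aligned}$$
Also, $\psi$ is concave with $\psi(0)=0$, so $\psi(\tau)+\psi(T-\tau)\ge\psi(T)$. The left side is thus at least $\mu+k\mathbb E\psi(T)/m$ as well. Lemma 1(b) completes the proof.

### F. Proof of Theorem 2

Under $\pi_N$, every delivery is a reset, so the expected update cost is $2s^2$ per reset. Give each slot of a type-$y$ run a *budget* of $\mu_y+x_y+r$. By Lemmas 1 and 4, the average budget is at most $kJ^*+r$. Taking $\theta=1$ in (4) shows that every slot has a budget of at least $2ks+\frac12+r$.

The intervals between resets of $\pi_N$ have uniformly geometric tails. It therefore suffices to show that the conditional expected cost of each interval is at most its conditional expected budget.

*1) Cost of one interval.* Let the interval start at slot $0$ with content $y$. Let $T$ be the remaining length of the current run, and let $\sigma=N+G$ be the first good slot after $N$.

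- If $T>N$, the next reset is at $T$.
- If $T\le N$ and $X_\sigma\ne y$, it is at $\sigma$.
- If $T\le N$ and $X_\sigma=y$, it is at $\sigma+T'$, with $T'$ an independent copy of $T$. The last $T'$ slots lie in a type-$y$ run.

The variable $\sigma$ is independent of the history at $N$. Hence the expected cost minus the expected budget is at most
$$2s^2-mx+\mathbb E\Big[(\sigma-T)\Big(\frac{\sigma+T}2-2ks-r\Big);T\le N\Big]+m\Pr(T\le N)\,\mathbb E(\sigma-r-x)^+.\tag{13}$$

If $N=0$, the last two terms vanish and $m\ge1/p\ge s$. Take $\theta=s/m$ in (4) and use $\mu-\frac12\le m$. This gives $mx\ge(2k-1)s^2\ge2s^2$, so (13) is nonpositive.

*2) Bounds for $N\ge1$.* Now $\mathbb E\sigma=s+r$, $s>1/p$ and $N<s-g$. For a fixed $t\le N$, we have $\mathbb E(\sigma-t)^2\le2(\mathbb E\sigma-t)^2$. Therefore
$$\mathbb E\Big[(\sigma-t)\Big(\frac{\sigma+t}2-2ks-r\Big)\Big]\le-(2k-1)s\,(\mathbb E\sigma-t).$$
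Since $\sigma\le T$ on $\{T>N\}$, the third term of (13) is at most
$$-(2k-1)s\,\mathbb E(\sigma-T)^+\le-(2k-1)s\,(s-m)^+.$$

Let $V$ be exponential with mean one. A sum of $G$ independent copies of $V$ has the law of $V/p$, so $G$ is below $V/p$ in convex order. By convexity, $(s-1/p)+V/p$ is below $sV$ in that order. As $\sigma-r=(s-1/p)+G$, it follows that
$$\mathbb E(\sigma-r-x)^+\le se^{-x/s}.$$

Put $u=m/s$, $v=x/s$ and $\rho=u\Pr(T\le N)$. It remains to prove
$$2+\rho e^{-v}\le uv+(2k-1)(1-u)^+.\tag{14}$$
If $u\le1$, then $\rho\le1$. If $u>1$, Lemma 2 gives
$$\rho\le u\kappa(s-g)=1-g\kappa(u-1)\le1.\tag{15}$$
From (4) and $\mu-\frac12\le m$, we have $v\ge2k-u$ for $u\le k$, and $v\ge k^2/u$ for $u\ge k$.

*3) Verification of (14).*

- *Case 1: $u\le1$.* Here $v\ge2k-1>2.16$. The right side is at least $2k-1$, and the left side is less than $2.12$.

- *Case 2: $1\le u\le k$.* The function $u(2k-u)-e^{u-2k}$ is concave. It exceeds $2.04$ at $u=1$ and $2.29$ at $u=k$, so it exceeds $2$ throughout.

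- *Case 3: $k\le u\le3$.* Here $uv\ge k^2>2.5$, while $e^{-v}\le e^{-k^2/3}<0.44$.

- *Case 4: $u\ge3$.* By (3),
$$\mathbb E\psi(T)=\int_0^{2s}(2s-t)\Pr(T>t)\,dt\ge2s^2-\tfrac43\kappa s^3.$$
Use the second term of (4), the identity $\kappa s=(1+g\kappa)/u$, and (15). We obtain
$$uv-2-\rho e^{-v}\ge\Big[2k-2-\frac{4k}{3u}-e^{-k^2/u}\Big]+g\kappa\Big[(u-1)e^{-k^2/u}-\frac{4k}{3u}\Big].$$
The first bracket is concave in $1/u\in[0,1/3]$, with endpoint values above $0.16$ and $0.02$. The second bracket increases with $u$ and exceeds $0.16$ at $u=3$. Both are therefore positive.

This proves the upper bound.

*4) Sharpness.* Use the source (10). For fixed $c$, (12) gives $J^*\le(kM\varepsilon)^{-1}+O(1)$. Theorem 1 shows that $J^*\to\infty$ as $\varepsilon\to0$.

The resets of $\pi_{N'}$ are more than $N'$ slots apart, so $2A(\pi_{N'})\ge N'$. If $\pi_{N'}$ resets in a run, it does so no later than the first good slot at offset at least $N'$. Thus $\mathbb E\tau\le N'+1/p$. Applying Lemma 1 and the identity in Lemma 3 to the runs of type $1$ gives
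$$MA(\pi_{N'})\ge\mu_1-N'-1/p.$$
Adding the two bounds yields $(M+2)A(\pi_{N'})\ge1/\varepsilon-O(1)$, uniformly in $N'$. Hence
$$\liminf_{\varepsilon\to0}\ \inf_{N'}\frac{J(\pi_{N'})}{J^*}\ge\frac{kM}{M+2},$$
which exceeds $k'$ for large $M$.

### G. Proof of Theorem 3

The return probabilities determine the law of $R$ through the renewal equation. By Lemma 2, $m$ and $\mu$ are then the same for all states, and $A_0=\mu$.

*1) Comparison with an exponential variable.* Fix $y$ and start the source in any state. Let $b$ be the probability that a good slot outside $y$ occurs before the next visit to $y$. The computation in (5) shows that the mean time to the first of these two events is $1+gb$. The mean time to a good slot outside $y$ is therefore
$$1+gb+(1-b)m\le m+1.$$
It follows that $U=T+1$ satisfies $\mathbb E[U-t\mid U>t]\le m+1=\mathbb EU$ for all real $t\ge0$ with $\Pr(U>t)>0$. This is the "new better than used in expectation" property of reliability theory. Since $\frac{d}{dt}\mathbb E(U-t)^+=-\Pr(U>t)$ almost everywhere, integration gives
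$$\mathbb E(U-t)^+\le(m+1)e^{-t/(m+1)}.$$
Thus $T+1$ is below an exponential variable with the same mean in convex order.

*2) Lower bound.* Put $a=\lambda\mu-\frac12$. Under any policy, the time $I$ from one reset to the next is at least the remaining length $T$ of the run. Hence
$$\sum_{j=1}^I(j-a)\ge\sum_{j=1}^T(j-a)-\sum_{j>T}(a-j)^+\ge\frac{T(T+1)}2-aT-\frac12\big((\lambda\mu-T-1)^+\big)^2.\tag{16}$$
Let $\Phi(t)=t^2/2-t+1-e^{-t}$. This function is convex, with $\Phi(0)=0$ and $\Phi(\lambda)=1-\lambda$. For a causal policy, regeneration and the convex-order comparison show that the conditional mean of the right side of (16) is at least
$$m(\mu-a)-(m+1)^2\,\Phi\Big(\frac{\lambda\mu}{m+1}\Big)\ge m(\mu-a)-(m+1)(1-\lambda)\mu=\frac m2-(1-\lambda)\mu\ge0.$$
Both inequalities use $\mu\le m+\frac12$.

Now sum over the resets before $n$. The truncated last interval contributes at least $-a^2$, and the right side of (16) for that interval has mean absolute value $o(n)$, as in Appendix A. This gives $A(\pi)\ge a$.

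*3) Sharpness.* Let the source advance one step around an $M$-cycle with probability $\varepsilon$, and stay in place otherwise. Then $\varepsilon(1-\varepsilon)^{j-1}\le w_j\le\varepsilon$, so $m$ and $\mu$ both equal $1/\varepsilon+O(1)$.

Let the destination request a sample whenever $\Delta_t>\lfloor\lambda/\varepsilon\rfloor$. As $\varepsilon\to0$, the probability that the first delivered sample repeats the old content tends to $b_M$, the probability that a Poisson variable with mean $\lambda$ is divisible by $M$. In that event, the interval is extended by an independent copy of $T$. The renewal-reward theorem gives
$$\frac{A(\pi)}{A_0}\to\frac{\lambda^2/2+b_M(\lambda+1)}{\lambda+b_M}.$$
As $M\to\infty$, we have $b_M\to e^{-\lambda}=\lambda^2/2$, and this ratio tends to $\lambda$.

### H. Proof of Theorem 4

Write $A_0(p)$ to show the dependence on the channel, and let $\ell_y=1-P(y,y)$. Then $A_0(1)=\sum_y\varphi_y/\ell_y$.

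A uniform stationary distribution makes $P$ doubly stochastic, so $P(y',y)\le\ell_y$ for $y'\ne y$. Thus $w_j\ge\ell_y(1-\ell_y)^{j-1}$, which gives $1/\kappa\le1/\ell_y+g$. By Lemma 2, $\mu_y\le1/\ell_y+2g+\frac12$. Hence, for every success probability $p'$,
$$A_0(p')\le A_0(1)+\frac2{p'}.$$

Recall that $c=2ps^2$. If $ps>1$, the deliveries of $\pi_{\rm B}$ form a Bernoulli process of rate $1/s$, so
$$J(\pi_{\rm B})=A_0(1/s)+2s\le A_0(1)+4s.$$
If $ps\le1$, then $J(\pi_{\rm B})=A_0(p)+c\le A_0(p)+2s$.

Lemma 4 with $\theta=2/3$, together with $k<5/3$, gives
$$3J^*\ge\frac5{3k}A_0(p)+4s\ge A_0(p)+4s.$$
Any causal policy can be simulated on a perfect channel with update cost $c/p$, by generating $h_t$ privately and transmitting when $a_th_t=1$. This preserves both its total average cost and $s$. Applying the last bound to that channel gives $3J^*\ge A_0(1)+4s$ as well. Hence $J(\pi_{\rm B})\le3J^*$ in both cases.

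For the final assertion, take $p=1$, $c=\varepsilon^{-2}$, and two states with $P(1,2)=\varepsilon$ and $P(2,1)=1$. Sample-at-change has average AoCI at most $1/\varepsilon$ and transmits at rate at most $2\varepsilon$. Thus $J^*\le3/\varepsilon$.

A destination-driven transmission carries state $2$ with conditional probability at most $\varepsilon$, and every second reset must carry that state. The expected update cost is therefore at least $c/(2\varepsilon)$ times the expected number of resets, up to a constant independent of the horizon. Since
$$\frac{I(I+1)}2+\frac c{2\varepsilon}\ge I\sqrt{c/\varepsilon}$$
for every interval length $I$, each such policy has $J(\pi)\ge\varepsilon^{-3/2}$. The ratio to $J^*$ diverges as $\varepsilon\to0$.
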